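# Quantize and Repair: The Memory Needed to Separate Random Data in a Few Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier in dimension $d$ can fit almost $2d$ randomly labeled points. Much less is known about the memory needed to find it when the points arrive in a stream. Dagan, Kur and Shamir proved that one pass needs $\Omega(d^2)$ bits on a specially ordered dataset, and asked about more passes. This paper determines the space complexity, up to constant factors, for $\alpha d$ independent Gaussian examples with random labels and any $\alpha\in(0,2)$. With $p$ passes, exact separation takes
$$\Theta\big(d^2\log^{(2p)}d\big)$$
bits, where $\log^{(k)}$ is the $k$-fold iterated logarithm. Quadratic memory is therefore insufficient for any fixed number of passes, and each further pass adds two iterations of the logarithm. More generally, making fewer than $\rho d$ training mistakes takes $\Theta(d^2\log^{(2p)}(1/\rho))$ bits for small $\rho$. We also determine the optimal number of passes for exact separation, up to an additive constant, for every memory budget of at least $d\log^2d$ bits. The lower bound extends to reshuffled passes and to labels generated by a halfspace.

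## 1. Introduction

Large models are often trained until they fit their training sets, using a small number of sweeps through the data. Such a learner is limited by the number of passes and by the number of bits it carries from one example to the next. The simplest setting in which to study these two resources is linear separation. Given examples $(X_i,y_i)\in\mathbb R^d\times\{\pm1\}$, the task is to find $w$ such that
$$y_i\langle w,X_i\rangle>0,\qquad i=1,\dots,n.$$
For Gaussian features and random labels, a solution exists with high probability when $n=\lfloor\alpha d\rfloor$ and $\alpha<2$ (Cover, 1965).

Dagan, Kur and Shamir (2019) showed that a one-pass algorithm for this task needs $\Omega(d^2)$ bits. Their bound holds even if the normalized margin is of order $d^{-1/2}$ and a small constant fraction of mistakes is allowed. Their hard dataset must arrive in a particular order. They raised the question of more than one pass, and their bound is a logarithmic factor away from the cost of storing the data.

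One might expect $d^2$ to be the true order, since the data have only $O(d^2)$ entries. To see the difficulty, suppose that we store every entry with $k$ bits and separate the stored points. Rounding perturbs each margin by a roughly Gaussian error of relative size $2^{-k}$. The largest of the $n$ errors is about $2^{-k}\sqrt{\log n}$, so this method needs $k$ of order $\log\log d$.

This paper shows that no algorithm avoids that cost. Exact separation takes $\Theta(d^2\log\log d)$ bits in one pass, $\Theta(d^2\log\log\log\log d)$ bits in two passes, and so on. With $\Theta(d^2)$ bits, it takes $\frac12\log^*d+O(1)$ passes, whatever the constant in the memory budget. The data are independent and identically distributed, and their normalized margin is $\Omega(d^{-1/2})$. The result thus answers the multi-pass question of Dagan, Kur and Shamir, removes the need for a special order, and raises their bound for exact separation above $d^2$.

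At a high level, the upper bound alternates between quantizing and repairing. Once few examples are wrong, a thin block of unused coordinates is enough to correct them, and a thin block can be stored at high precision. The lower bound stops the algorithm after a block of examples and splits the remaining run into many independent threads. There is a level of precision at which the memory says little about the block. If the threads end far apart, the Gaussian noise at that level forces some of them to make too many mistakes. The output must therefore be nearly determined when the run is stopped, and repeating the argument eliminates one pass at a time.

Our results belong to the literature on learning with bounded memory. Quadratic lower bounds are known for parity learning (Raz, 2016; Lyu et al., 2023) and for accurate linear regression (Sharan et al., 2019). Information-theoretic methods for several passes appear in Braverman et al. (2024) and Garg et al. (2026). For memorizing patterns, McEliece et al. (1987) analyze the one-pass Hebbian rule, and Liu et al. (2024) rule out full capacity for a restricted family of one-pass rules. Factors beyond $d^2$ are known for regression under entrywise updates (Clarkson and Woodruff, 2009), and a $\log\log$ factor appears in optimal sketches of inner products (Alon and Klartag, 2017). Those bounds do not cover the task of finding just one separator.

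Several of our techniques have precedents. Round elimination is due to Miltersen et al. (1998), and it gives iterated logarithms for sparse set disjointness (Sağlam and Tardos, 2013). Threads that share an initial segment of an online run are used by Su and Zhu (2023) for confidence intervals and by Gamarnik et al. (2023) for online lower bounds. Repairing constraints with fresh coordinates goes back to Kim and Roche (1998).

Section 2 presents the procedure and its optimality. Section 3 derives the full trade-off between passes and memory, Section 4 gives two extensions, and Section 5 lists what remains open. The remaining proofs are in the appendices.

## 2. The Quantize-and-Repair Procedure

### 2.1 Problem statement

Fix $\alpha\in(0,2)$ and let $n=\lfloor\alpha d\rfloor$. The features $X_i\sim\mathcal N(0,I_d)$ and the uniform signs $y_i$ are all independent. Write $z_i=y_iX_i$. The *margin* of $w$ on example $i$ is $\langle w,z_i\rangle$, and a nonpositive margin is a *mistake*. For $\rho\in[1/d,1)$, a *$\rho$-separator* is a vector with fewer than $\rho d$ mistakes. Exact separation is the case $\rho=1/d$.

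A $p$-pass algorithm with $S$ bits reads the examples in the order $1,\dots,n$, a total of $p$ times. Its state lies in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the time, the old state, the current example and a random seed. The output is a function of the final state and the seed. As in Dagan et al. (2019), neither the seed nor the computation within a step is charged. Let $S_p(\rho)$ be the least $S$ with which a $\rho$-separator can be found with probability at least $1/2$.

Logarithms are natural, and $\log^*x$ is the least $k\ge0$ with $\log^{(k)}x\le1$. Matrix norms are spectral unless marked otherwise. Throughout, $d$ is sufficiently large in terms of $\alpha$. Both bounds are expressed through
$$\psi=\frac S{d^2},\qquad \Phi_a(x)=\exp\big(x^a e^{\psi x^a}\big).$$

Say that $w$ has *deficit at most $f$ at level $\theta>0$* if
$$\sum_{i=1}^n\big(\theta-\langle w,z_i\rangle\big)_+^2\le f\theta^2d.$$
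Such a vector makes at most $fd$ mistakes. The procedure keeps a deterministic bound $f$ on its deficit and stops when $f<\rho$.

### 2.2 The first stage

To *quantize* a standard Gaussian matrix $A$ at resolution $\Delta\le1$, record the integers $\lfloor A_{ij}/\Delta\rfloor$. Let $\widehat A$ be the conditional mean of $A$ given these records. Below, $c_0>0$ is a small universal constant.

The first stage uses only the first $d_0=\lceil(2+\alpha)d/4\rceil$ coordinates. Let $A_0$ be the $n\times d_0$ matrix of these coordinates of the $z_i$. The stage has two versions, both at level $\theta=1$.

- **Quantized version.** In one pass, quantize $A_0$ with $\Delta=2e^{-c_0\psi}$. Take the shortest $w$ with $\widehat A_0w\ge2\cdot\mathbf 1$.
- **Gradient version.** Run gradient descent from zero, with step size $1/9$, on $F(w)=\frac1{2d}\|(\mathbf 1-A_0w)_+\|^2$. Each step takes one pass.

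### 2.3 A repair pass

Suppose that $w$ has deficit at most $f$ at level $\theta$. Take $d'=\lceil\sqrt f\,d\rceil$ unused coordinates, and let $A$ be the corresponding $n\times d'$ matrix. During the pass, compute the shortfalls $h_i=(\theta-\langle w,z_i\rangle)_+$. Put $\Delta=2\exp(-c_0\psi/\sqrt f)$.

- If $\Delta\le1$, store $h$ and quantize $A$. Take the shortest $v$ with $\widehat Av\ge h-\frac\theta4\mathbf 1$.
- If $\Delta>1$, accumulate $v=2A^\top h/d'$.

Place $v$ in the new coordinates of $w$ and halve $\theta$.

**Proposition 1.** *There are $x_0,\psi_0$, depending only on $\alpha$, such that the following holds for $S\ge d\log^2d$. With probability $1-o(1)$, uniformly in $S$ and $\rho$, the procedure uses at most $S$ bits and has these guarantees.*

*(a) If $\psi\ge\psi_0$, the quantized first stage has deficit at most $\exp(-e^{c_0\psi})\le1/x_0$.*

*(b) For every $\psi$, the gradient first stage reaches deficit at most $1/x_0$ in $O_\alpha(1)$ passes.*

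*(c) Until the procedure stops, each repair pass replaces the deficit bound $1/x$ by $1/\Phi_{1/4}(x)$.*

We may and do take $x_0\ge17^4$.

### 2.4 Optimality

Our main technical result says that every algorithm is limited by the same recursion, with a different exponent.

**Proposition 2.** *There is $x_*$, depending only on $\alpha$, with the following property. Set $x_1=x_*$ and $x_{k+1}=\Phi_{16}(x_k)$. If $x_{p+1}\le1/\rho$, then every $p$-pass algorithm with $S$ bits finds a $\rho$-separator with probability less than $1/2$.*

The two propositions together determine the space complexity. The calculation is in Section 3.

**Theorem 3 (Space complexity).** *There are $c,C>0$, depending only on $\alpha$, such that for all $p\ge1$ and $\rho\in[1/d,1)$ with $\log^{(2p)}(1/\rho)\ge C$,*
$$c\,d^2\log^{(2p)}(1/\rho)\ \le\ S_p(\rho)\ \le\ C\,d^2\log^{(2p)}(1/\rho).$$

**Remark.** Taking $\rho$ to be a small constant shows that, for every fixed $p$, even approximate separation needs $\Omega(d^2)$ bits. The lower bound is not caused by a tiny margin. Inequality (5) and Lemma 10 below show that, with high probability, some unit vector has all margins bounded below by a positive constant, while $\|z_i\|=O(\sqrt d)$.

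### 2.5 Proof overview

Proposition 2 rests on one lemma. A *list* is a nonempty finite sequence of points of the unit ball. Call it an *$f$-list* if its length is at most $e^{fd}$, and say that an $f$-list *covers* $w$ if one of its points is within squared distance $f$ of $w$.

**Lemma 4 (Splitting lemma).** *There is a universal $\varepsilon_0>0$ such that the following holds. Let*
$$0<\varepsilon\le\varepsilon_0,\qquad f\ge1/d,\qquad \Lambda:=\log(1/f)\ge\varepsilon^{-16},\qquad \varepsilon d\le b\le2d.$$
*Let $Z$ be a $b\times d$ standard Gaussian matrix, and let $M$ be a finitely valued random variable with entropy*
$$H(M)\le\varepsilon^6d^2\log\Lambda.$$
*Let $\mathcal L$ be a finitely valued random $f$-list that is conditionally independent of $Z$ given $M$.*

*Then there is an $\varepsilon$-list $\mathcal L'$, determined by $M$, with the following property. With probability at least $1-2\varepsilon$, every vector that is covered by $\mathcal L$ and makes at most $fd$ mistakes on the rows of $Z$ is covered by $\mathcal L'$.*

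The proof, in Appendix A, has three steps. First, we partition the conditional law of each list entry into well-spread cells, whose centers form $\mathcal L'$. Second, we write $Z$ as a sum of Gaussian matrices at many scales and find a scale about which $M$ has little information. The number of scales gives the factor $\log\Lambda$. Third, we draw many threads from a cell of large radius and show that they cannot all have few mistakes.

**Proof of Proposition 2.** The $z_i$ are independent of the labels. We may therefore fix the labels and the seed, and consider a deterministic algorithm on standard Gaussian vectors $z_i$. We may also assume that its output $w$ is a unit vector. For large $x_*$ we have $x_{k+1}\ge2x_k$ and $x_k\ge2k$.

Divide the stream into consecutive blocks $B_p,B_{p-1},\dots,B_1,B_0$, in this order, with $|B_k|=\lceil d/x_k\rceil$ for $k\ge1$. Since $x_k\le1/\rho\le d$, we have $|B_0|\ge n-4d/x_*\ge n/2$.

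Let $\tau_k$ be the time at which pass $k$ finishes $B_k$, and let $\tau_{p+1}$ be the end of the run. The block $B_k$ is not read between $\tau_k$ and $\tau_{k+1}$. Let $M_k$ consist of the states on entering and leaving $B_k$ in passes $1,\dots,k$. It has three properties.

1. Its entropy is at most $2kS$.
2. The event that it takes a given value is the intersection of an event about $B_k$ and an event about the other examples. Hence $B_k$ and the other examples are independent given $M_k$.
3. Every state at a block boundary up to time $\tau_{k+1}$ is a function of $M_k$ and the examples outside $B_k$.

Start from the $(1/x_{p+1})$-list $\mathcal L_{p+1}=(w)$. For $k=p,\dots,1$, apply Lemma 4 to $B_k$, $M_k$ and $\mathcal L_{k+1}$, with $f=1/x_{k+1}$ and $\varepsilon=1/x_k$. Call the resulting list $\mathcal L_k$. The list $\mathcal L_{k+1}$ is determined by boundary states up to $\tau_{k+1}$, so properties 2 and 3 give the conditional independence. The numerical conditions hold because
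$$\Lambda=x_k^{16}e^{\psi x_k^{16}}\ge\varepsilon^{-16},\qquad \varepsilon^6d^2\log\Lambda\ge x_k^{10}S\ge2kS.$$
Thus, outside an event of probability $\sum_k2/x_k\le4/x_*$, if $w$ is a $\rho$-separator then $\mathcal L_1$ covers it.

The list $\mathcal L_1$ is determined before $B_0$ is first read, so it is independent of $B_0$. A fixed $m$ with $\|m\|\ge1/2$ satisfies $\mathbb P(\langle m,z\rangle<-1/4)>0.3$. By Hoeffding's inequality, every such point of $\mathcal L_1$ has margin below $-1/4$ on at least $n/8$ examples of $B_0$, except with probability $e^{d/x_*-n/400}=o(1)$.

With probability $1-o(1)$, the matrix of $B_0$ has norm at most $3\sqrt d$. In that case, if $\|w-m\|^2\le1/x_*$, then $\|m\|\ge1/2$ and the margins of $w$ and $m$ differ by more than $1/4$ on at most $144d/x_*$ examples of $B_0$. A unit vector covered by $\mathcal L_1$ therefore makes at least
$$n/8-144d/x_*>d/x_*\ge\rho d$$
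mistakes. The success probability is at most $4/x_*+o(1)<1/2$. ∎

## 3. Configuring Passes and Memory

This section solves the two recursions. Let $P(S,\rho)$ be the least number of passes with which $S$ bits suffice to find a $\rho$-separator with probability at least $1/2$.

**Theorem 5 (Pass complexity).** *If $S\ge d\log^2d$ and $\rho d^2\le S\le d^2/\rho$, then*
$$P(S,\rho)=\frac12\Big[\log^*\frac1\rho+\log^*\frac{d^2}S-\log^*\frac S{d^2}\Big]+O_\alpha(1).$$

At most one of the last two terms in the bracket is nonzero. For exact separation, the theorem covers all budgets from $d\log^2d$ to $d^3$, and one pass suffices for larger budgets.

We first record how the two recursions grow. For $x'=\Phi_{16}(x)$ with $x\ge1$, put $U=64\max\{1,\psi\}x^{16}$, and define $U'$ from $x'$ in the same way. Then
$$U'\le\exp(e^U),\qquad\text{and}\qquad U'\le e^U\ \text{ if }U\le1/\psi. \tag{1}$$
Indeed, $U\ge64$ and $U'\le U\exp(\frac U4e^{U/64})$. If $U\le1/\psi$, then $U'\le64\exp(eU/4)$.

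For $x'=\Phi_{1/4}(x)$, put $V=x^{1/4}\ge17$, so that $V'=\exp(\frac V4e^{\psi V})$. Then
$$V'/8\ge e^{V/8},\qquad\text{and}\qquad \psi V'\ge\exp(e^{\psi V})\ \text{ if }\psi V\ge1. \tag{2}$$
The second inequality uses $\psi\ge1/V$ and $\exp(e(V/4-1))\ge V$.

**Proof of Theorem 3.** Write $\ell=\log^{(2p)}(1/\rho)$ and $c=1/(64x_*^{16})$. If $\ell\ge1/c$ and $\psi\le c\ell$, then $U_1\le\ell$. By (1), $x_{p+1}\le U_{p+1}\le1/\rho$, so Proposition 2 gives the lower bound.

For the upper bound, take $S=\lfloor C\ell d^2\rfloor$ with $C$ large. After the quantized first stage, $V=\exp(e^{c_0\psi}/4)>\exp(e^\ell)$. Since $\psi\ge1$, each repair gives $V'\ge\exp(e^V)$. After at most $p-1$ repairs we have $x\ge V>1/\rho$. ∎

**Proof of Theorem 5.** Put $j_0=\log^*(1/\psi)\le\log^*(1/\rho)$.

For the lower bound, consider the potential
$$\Pi=\log^*U+\min\{\log^*U,j_0\}.$$
If $\log^*U<j_0$, then $U<1/\psi$. Hence (1) shows that each step raises $\Pi$ by at most $2$. Initially $\Pi\le\log^*\psi+O_\alpha(1)$. If $p$ passes suffice, Proposition 2 gives $U_{p+1}>1/\rho$, so the final potential is at least $\log^*(1/\rho)+j_0$.

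For the upper bound, use the gradient first stage. If $\psi<1$, the first inequality in (2) gives $V\ge\psi^{-2}$ after $j_0+O(1)$ repairs, unless the procedure has already stopped. In either case we now have $\psi V\ge\max\{\psi,1/\psi\}$, so $\log^*(\psi V)\ge j_0+\log^*\psi$. By (2), each further repair raises $\log^*(\psi V)$ by at least $2$. Once $\psi V>\rho^{-2}$, we have $x>1/\rho$. The total number of passes is at most
$$j_0+\tfrac12\big(\log^*(1/\rho)-j_0-\log^*\psi\big)+O_\alpha(1).\qquad∎$$

## 4. Extensions

The lower bound does not depend on a common order across passes, or on the labels being noise. Both statements are proved in Appendix C.

**Reshuffling.** In practice, the examples are often permuted before each pass. This does not change the order of the memory required.

**Proposition 6.** *Fix $p$, and let each pass have its own order, chosen independently of the data. Theorem 3 continues to hold, with its constants and the minimal $d$ depending on $\alpha$ and $p$.*

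**Realizable labels.** Suppose that $y_i=\operatorname{sign}\langle w^*,X_i\rangle$, where the unknown $w^*$ is uniform on the unit sphere. The data are now separable at every sample size.

**Proposition 7.** *In this model, Proposition 2 and the lower bound of Theorem 3 hold for every fixed $\alpha>0$.*

## 5. Discussion and Future Work

We have determined, up to constants, the memory needed to fit random Gaussian data with a linear classifier in a given number of passes. The cost beyond $d^2$ comes from precision. Later examples force the solution to move, so earlier examples must be remembered accurately enough that almost none of them crosses the boundary.

The leading constant in Theorem 3 remains open, even for one pass. Our upper bound uses the randomness of the data, and we do not prove a matching upper bound for worst-case datasets or for the model of Proposition 7. The lower bound uses the continuity of the features in an essential way, since binary features can be stored exactly in $O(d^2)$ bits. Finally, all our results concern training error. They do not address prediction from an unlimited stream of fresh examples.

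## Appendix A. Proof of the Splitting Lemma

The appendices use the following published facts. The first three are in Vershynin (2018).

**(F1)** A standard Gaussian matrix with at most $2d$ rows and $d$ columns has norm at most $3\sqrt d$, except with probability $e^{-d/6}$. If instead the entries are independent, centered and bounded by $\Delta$, the norm is at most $C\Delta\sqrt d$, except with probability $2e^{-d}$.

**(F2)** If $g$ is standard Gaussian and $\phi$ is $r$-Lipschitz, then $\mathbb P(\phi(g)\le\mathbb E\phi(g)-t)\le e^{-t^2/(2r^2)}$.

**(F3)** (Sudakov.) If $u_1,\dots,u_T$ have pairwise distances at least $\delta$, then $\mathbb E\max_l\langle u_l,g\rangle\ge c\delta\sqrt{\log T}$.

**(F4)** (Talagrand, 1996.) A law with relative entropy $D$ from the standard Gaussian can be coupled with it so that the expected squared distance is at most $2D$.

**(F5)** Let $\mathcal T$ be a closed set of unit vectors with width $\omega=\mathbb E\sup_{a\in\mathcal T}\langle a,g\rangle$, and let $W$ have $k$ rows. If $W$ is standard Gaussian, then $\min_{\mathcal T}\|Wa\|\ge\sqrt{k-1}-\omega-t$, except with probability $e^{-t^2/2}$ (Gordon, 1988). If its entries are independent and centered, with variance one and bounded sub-Gaussian norm, then $\min_{\mathcal T}\|Wa\|\ge\sqrt k-C(\omega+t)$, except with probability $2e^{-t^2}$ (Liaw et al., 2017).

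In this appendix, $\varepsilon_0$ is sufficiently small. We repeatedly use $d\ge e^\Lambda$ and $\Lambda\ge\varepsilon^{-16}$, which make $e^{-\Lambda/4}$ smaller than any fixed power of $\varepsilon/\Lambda$.

### A.1 A partition into cells

The next lemma is an elementary decomposition in the spirit of Eldan (2020).

**Lemma 8.** *Let $\mu$ be a finitely supported law on the unit ball, and let $\lambda>0$. Its support has an ordered partition into cells such that, for every $N$, the mass outside the first $N$ cells is at most $\exp(-Ne^{-\lambda})$.*

*Each cell has a center $m$ in the unit ball and a radius $r\le1$ with the following property. If $v$ is drawn from $\mu$ conditioned on the cell, then $u=v-m$ satisfies $\|u\|\le r$, and its law $\nu$ obeys*
$$\nu(\langle u,a\rangle\ge t)\le e^{-\lambda t^2/\|a\|^2},\qquad \nu(\|u-u'\|\le r/2)\le e^{-3\lambda r^2/4} \tag{3}$$
*for all $t>0$, $a\ne0$ and $u'$.*

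**Proof.** Let $\operatorname{rad}(\mathcal C)$ be the radius of the smallest ball containing $\mathcal C$. Choose the next cell, among nonempty subsets of the remaining support, to maximize
$$\log\mu(\mathcal C)-\lambda\operatorname{rad}(\mathcal C)^2.$$
Comparison with the whole remaining support shows that the cell takes at least a fraction $e^{-\lambda}$ of the remaining mass.

Let $m$ and $r$ be the center and radius of its smallest enclosing ball. The center lies in the convex hull of the cell, and hence in the unit ball. By maximality, every nonempty $\mathcal D\subseteq\mathcal C$ satisfies
$$\mu(\mathcal D)/\mu(\mathcal C)\le\exp\big(-\lambda(r^2-\operatorname{rad}(\mathcal D)^2)\big).$$
This gives the second bound in (3). For the first, rescale so that $\|a\|=1$. Then $\langle u,a\rangle\ge t$ implies $\|u-ta\|^2\le r^2-t^2$. ∎

### A.2 A scale at which the data remain Gaussian

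**Lemma 9.** *Under the assumptions of Lemma 4, one can construct, from $(M,Z)$ and fresh randomness, a decomposition*
$$Z=Y+s(G+R).$$
*Here $s\ge\Lambda^{-1/8}$ is deterministic, and $G$ is standard Gaussian and independent of $(M,Y)$. Moreover, the event*
$$\mathcal E=\big\{\|Z\|\le3\sqrt d,\ \ \|Y\|\le3\sqrt d,\ \ \|R\|\le9\sqrt d,\ \ \|R\|_F^2\le8\varepsilon^3bd\big\}$$
*has probability at least $1-\varepsilon-5e^{-d/6}$.*

**Proof.** Put $\beta=\varepsilon^4$, $s_j^2=(1-\beta)\beta^j$ and $L=\lfloor\log\Lambda/(4\log(1/\beta))\rfloor\ge1$. By sampling conditionally on $Z$, write
$$Z=\sum_{j=0}^{L-1}s_jW_j+\beta^{L/2}W_L$$
with independent standard Gaussian matrices $W_j$. For $j<L$ we have $s_j^2\ge\beta^L\ge\Lambda^{-1/4}$.

The chain rule gives $\sum_{j<L}I(W_j;M\mid W_{<j})\le H(M)$. Since $W_j$ is independent of $W_{<j}$, some $j<L$ satisfies
$$I(W_j;M,W_{<j})\le H(M)/L\le32\varepsilon^6\log(1/\varepsilon)\,d^2\le\beta bd.$$
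Apply (F4) conditionally on $(M,W_{<j})$. This produces a standard Gaussian $G$, independent of $(M,W_{<j})$, with $\mathbb E\|W_j-G\|_F^2\le2\beta bd$.

Set $s=s_j$ and $Y=\sum_{i<j}s_iW_i$. Then $R=W_j-G+Q$, where $sQ$ is the sum of the terms after $j$. The entries of $Q$ are independent Gaussians with variance $\beta/(1-\beta)\le2\beta$. Hence $\mathbb E\|R\|_F^2\le8\beta bd$. Markov's inequality, and (F1) applied to $Z,Y,W_j,G,Q$, complete the proof. ∎

### A.3 Proof of Lemma 4

Put
$$\lambda=\varepsilon d/4,\qquad N=\lfloor e^{2\lambda}\rfloor,\qquad \eta=e^{-\Lambda fd}.$$
Pad $\mathcal L$ by repetition to length $\lfloor e^{fd}\rfloor$. For each value of $M$ and each position in the list, apply Lemma 8 to the conditional law of that entry. Let $\mathcal L'$ consist of the centers of the first $N$ cells, over all positions. It is determined by $M$, and its length is at most $e^{fd+\varepsilon d/2}\le e^{\varepsilon d}$. A given entry falls outside its first $N$ cells with probability at most $\exp(-e^\lambda/2)\le\eta$.

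Write $z_i,Y_i,G_i,R_i$ for the rows of the matrices in Lemma 9. Call $v$ *plausible* if $\langle v,z_i\rangle<-1$ for at most $10fd$ rows. On $\mathcal E$, if $w$ makes at most $fd$ mistakes and $\|w-v\|^2\le f$, then $v$ is plausible, because $\|Z(w-v)\|^2\le9fd$.

Call a cell *large* if $r^2>\varepsilon/4$. We claim that for every value of $M$, every entry $v$ and every large cell $\mathcal C$ of that entry,
$$\mathbb P(\mathcal E\text{ holds and }v\text{ is plausible}\mid M,\ v\in\mathcal C)\le3\eta. \tag{4}$$

Assume (4) for now. Since $fd\ge1$, the union bound shows that, except with probability
$$\varepsilon+5e^{-d/6}+4e^{fd}\eta\le2\varepsilon,$$
the event $\mathcal E$ holds and every plausible entry lies in one of its first $N$ cells that is not large. Each $w$ in the statement is then within distance $\sqrt f+\sqrt\varepsilon/2\le\sqrt\varepsilon$ of $\mathcal L'$, as required.

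To prove (4), fix the value of $M$ and the cell, with its $m$, $r$ and $\nu$. Note that $\lambda r^2\ge\varepsilon^2d/16$. By conditional independence, $u=v-m\sim\nu$ is independent of $(Z,Y,G,R)$. Also, $G$ remains standard Gaussian and independent of $Y$. Set
$$T=\lceil e^{\Lambda/4}\rceil,\qquad J=\lceil e^{-\Lambda/2}d\rceil,\qquad K=12/\sqrt\varepsilon,\qquad t=c_1r\sqrt\Lambda.$$
By (F3), we can choose the universal constant $c_1>0$ so that $\mathbb E\max_l\langle-u_l,g\rangle\ge3t$ for every family of at least $T/2$ points with pairwise distances at least $r/2$.

**Step 1: the residual affects few rows.** Fix matrices in $\mathcal E$. Call row $i$ *light* if $\|R_i\|^2\le64\varepsilon^3d$. At most $b/8$ rows are not light. We show that
$$\nu\big(\langle u,R_i\rangle>t\text{ for at least }J\text{ light rows}\big)\le\eta.$$

We use Maurey's sampling argument (Pisier, 1981). Suppose that $J$ light rows satisfy $\langle u,R_i\rangle>t$. Their mean has squared norm at most $\|R\|^2/J\le81d/J$. The average of $q=\lceil64\varepsilon^3J\rceil$ independent uniform draws from these rows has expected squared norm at most $82d/J$. So some average $a$ of $q$ rows, with repetitions allowed, has $\|a\|^2\le82d/J$ and $\langle u,a\rangle>t$.

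There are at most $\binom{b+q}q\le e^{q\Lambda}$ averages of $q$ rows, and $q\le65\varepsilon^3J$. By (3), the probability in question is at most
$$\exp\Big(q\Lambda-\frac{\lambda t^2J}{82d}\Big)\le\exp\Big(\Big(65\varepsilon^3-\frac{c_1^2\varepsilon^2}{1312}\Big)\Lambda J\Big)\le e^{-\varepsilon^3\Lambda J}\le\eta.$$

**Step 2: separated threads see Gaussian tails.** Call a tuple $(u_1,\dots,u_T)$ from the support of $\nu$ *separated* if its pairwise distances exceed $r/2$. Put $\mathcal I_i=\{l:\langle u_l,Y_i\rangle\le K\}$. Call row $i$ *flat* if
$$|\mathcal I_i|\ge T/2\qquad\text{and}\qquad\min_{l\in\mathcal I_i}\langle u_l,G_i\rangle\ge-2t.$$

Fix a separated tuple and fix $Y$. The rows are then flat independently. By the choice of $c_1$ and (F2), each is flat with probability at most $e^{-c_1^2\Lambda/2}$. Hence at least $b/2$ rows are flat with probability at most $2^be^{-c_1^2\Lambda b/4}\le e^{-2b}$.

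Let $\Xi=\Xi(Y,G)$ be the $\nu^{\otimes T}$-measure of the separated tuples with at least $b/2$ flat rows. By Fubini's theorem, $\mathbb E\,\Xi\le e^{-2b}$.

**Step 3: plausible threads make many rows flat.** Fix matrices in $\mathcal E$ for which $\nu(m+u\text{ is plausible})>2\eta$. Let $\mathcal A$ be the set of $u$ such that $m+u$ is plausible and fewer than $J$ light rows have $\langle u,R_i\rangle>t$. By Step 1, $\nu(\mathcal A)\ge\eta$.

By (3), $T$ independent draws from $\nu(\cdot\mid\mathcal A)$ fail to be separated with probability at most
$$T^2\eta^{-1}e^{-3\varepsilon^2d/64}\le1/2.$$
So the separated tuples in $\mathcal A^T$ have $\nu^{\otimes T}$-measure at least $\eta^T/2\ge e^{-b}$.

For any such tuple, discard the following rows.

- Rows that are not light. There are at most $b/8$.
- Rows with $\langle m,z_i\rangle>K$. There are at most $9d/K^2\le b/16$.
- Rows with $|\mathcal I_i|<T/2$. Each $l$ has $\langle u_l,Y_i\rangle>K$ on at most $b/16$ rows, so there are at most $b/8$.
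- Light rows for which some $l$ has $\langle m+u_l,z_i\rangle<-1$ or $\langle u_l,R_i\rangle>t$. There are at most $T(10fd+J)\le b/8$.

At least $9b/16$ rows remain. For a remaining row and $l\in\mathcal I_i$,
$$s\langle u_l,G_i\rangle=\langle m+u_l,z_i\rangle-\langle m,z_i\rangle-\langle u_l,Y_i\rangle-s\langle u_l,R_i\rangle\ge-3K-st.$$
Moreover, $st\ge\frac12c_1\sqrt\varepsilon\,\Lambda^{3/8}\ge3K$. Every remaining row is therefore flat, and $\Xi\ge e^{-b}$.

By Step 2 and Markov's inequality, the matrices considered in Step 3 have probability at most $e^{-b}\le\eta$. For all other matrices in $\mathcal E$, the entry is plausible with probability at most $2\eta$. This proves (4). ∎

## Appendix B. Proof of Proposition 1

### B.1 Two lemmas

**Lemma 10.** *If $\langle a,h\rangle\le B\|A^\top a\|$ for all $a\ge0$, then some $v$ with $\|v\|\le B$ satisfies $Av\ge h$.*

**Proof.** By the minimax theorem, with $a$ ranging over the probability simplex,
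$$\max_{\|v\|\le B}\min_a\langle a,Av-h\rangle=\min_a\big(B\|A^\top a\|-\langle a,h\rangle\big)\ge0.\qquad∎$$

**Lemma 11.** *Let $\zeta_1,\dots,\zeta_n$ be independent, with $\mathbb P(\zeta_i<-t)\le e^{-t^2/(2\sigma^2)}$ for all $t>0$, and let $\sigma\le\theta/4$. With probability at least $1-1/d$, every vector whose margins are at least $5\theta/4+\zeta_i$ has deficit at most $\exp(-\theta^2/(64\sigma^2))$ at level $\theta$.*

**Proof.** Put $D_i=(-\zeta_i-\theta/4)_+^2/\theta^2$ and $\delta=\exp(-\theta^2/(32\sigma^2))$. We have $\mathbb P(-\zeta_i>\theta/4+t)\le\delta e^{-t^2/(2\sigma^2)}$. Integration gives $\mathbb ED_i\le\delta/8$ and $\mathbb ED_i^2\le\delta/32$. Thus $\sum_iD_i$ has mean at most $\delta d/4$ and variance at most $\delta d/16$. By Chebyshev's inequality, it exceeds $\sqrt\delta\,d$ with probability at most $1/d$. ∎

### B.2 Quantization and storage

Given the records, the entries of $A-\widehat A$ are independent and centered, and each lies in an interval of length $\Delta$. Suppose that $v$ depends only on the records and on other coordinates of the data. By Hoeffding's lemma, the entries of $(A-\widehat A)v$ conditionally satisfy the independence and tail assumptions of Lemma 11, with $\sigma=\Delta\|v\|/2$.

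The entries of $\widehat A$ are independent, identically distributed and centered, with variance in $[3/4,1]$. By Jensen's inequality, they have bounded sub-Gaussian norm.

A prefix code stores an integer $k$ in $O(\log(2+|k|))$ bits. The mean square of the entries of an $n\times d'$ standard Gaussian matrix is at most $4$, except with probability $e^{-n/2}$. On that event, the records take at most $C_0nd'\log(2/\Delta)$ bits for a universal $C_0$. Take $c_0=1/(8C_0)$. The records of each pass then fit in $S/2$ bits, and they are erased after that pass.

All other stored numbers are rounded down to multiples of $d^{-10}$. On the events used below, together with (F1) for the whole dataset, they are polynomially bounded in $d$. They therefore take $O_\alpha(d\log d)\le S/2$ bits. Rounding changes each margin by at most $d^{-5}$ in the first stage and in each repair. Each repair is analyzed conditionally on the vector actually stored, and has slack $\theta/8\ge1/(8d)$, which absorbs this error.

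### B.3 The first stage

The nonnegative unit vectors in $\mathbb R^n$ have width at most $\mathbb E\|g_+\|\le\sqrt{n/2}$, and $(2+\alpha)/4>\alpha/2$. By (F5), there is $\kappa=\kappa(\alpha)\in(0,1)$ such that, with probability $1-o(1)$,
$$\|A_0^\top a\|\ge2\kappa\sqrt d\,\|a\|\qquad\text{for all }a\ge0. \tag{5}$$

For part (a), a large $\psi_0$ makes $\Delta$ small. By (F1), inequality (5) then holds for $\widehat A_0$ with $\kappa$ in place of $2\kappa$. Lemma 10 gives $w$ with $\widehat A_0w\ge2\cdot\mathbf 1$ and $\|w\|\le3/\kappa$. By Lemma 11, its deficit at level $1$ is at most
$$\exp\big(-\kappa^2/(144\Delta^2)\big)\le\exp(-e^{c_0\psi}).$$

For part (b), (F1) shows that $\nabla F$ is $9$-Lipschitz, and (5) gives $\|\nabla F\|^2\ge8\kappa^2F$. Each step therefore multiplies $F$ by at most $1-4\kappa^2/9$. Since $F(0)\le1$ and the deficit is $2F$, a constant number of steps suffices.

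### B.4 The repair passes

Condition on all coordinates used so far. Then $h$ is fixed, $\|h\|^2\le f\theta^2d$, and $A$ is standard Gaussian. The procedure has not stopped, so $1/d\le f\le1/x_0$ and $d'\ge\sqrt d$.

**The case $\Delta\le1$.** If a unit vector $a\ge0$ has $\langle a,h-\frac\theta4\mathbf 1\rangle>0$, then $\|a\|_1\le4\sqrt{fd}$. The unit vectors with this $\ell_1$ bound have width $O(\sqrt{fd\log(1/f)})$. This follows from
$$\langle a,g\rangle\le t\|a\|_1+\|(|g|-t)_+\|,\qquad t=\sqrt{2\log(1/f)}.$$
For large $x_0$, (F5) gives $\|\widehat A^\top a\|\ge\sqrt{d'}/2$ for all such $a$, except with probability $2e^{-cd'}$. By Lemma 10, the program for $v$ is feasible and
$$\|v\|\le2\|h\|/\sqrt{d'}\le2\theta f^{1/4}.$$
The new margins are at least $3\theta/4+((A-\widehat A)v)_i$. Lemma 11, at level $\theta/2$ with $\sigma=\Delta\theta f^{1/4}$, bounds the new deficit by $\exp(-1/(256\Delta^2\sqrt f))$.

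**The case $\Delta>1$.** We may assume $h\ne0$. Put $\bar h=h/\|h\|$ and $g=A^\top\bar h$. The matrix $A-\bar hg^\top$ is independent of $g$. We can therefore write
$$(A-\bar hg^\top)g=\|g\|\big(\xi-\langle\bar h,\xi\rangle\bar h\big),$$
where $\xi\sim\mathcal N(0,I_n)$ is independent of $g$. It follows that
$$Av=\frac{2(\|g\|^2-\|g\|\langle\bar h,\xi\rangle)}{d'}\,h+\frac{2\|h\|\|g\|}{d'}\,\xi.$$
Except with probability $Ce^{-cd'}$, the first coefficient is at least $1$ and the second is at most $\sigma=3\theta f^{1/4}$. The new margins are then at least $\theta+\sigma\min\{\xi_i,0\}$. Lemma 11, at level $\theta/2$, bounds the new deficit by $\exp(-1/(2304\sqrt f))$.

**Conclusion.** Write $x=1/f$. In both cases, the new deficit is at most
$$\exp\Big(-\frac{\sqrt x\,e^{c_0\psi\sqrt x}}{4608}\Big)\le\frac1{\Phi_{1/4}(x)},$$
provided that $x_0$ is large.

By (2), there are at most $\log^*d+O(1)$ repairs. Hence $\theta\ge1/d$ throughout, and the failure probabilities sum to $o(1)$. Each repair reduces $f$ by a factor of at least $4$, so all repairs together use at most $4d/\sqrt{x_0}\le d-d_0$ coordinates. ∎

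## Appendix C. Other Proofs

### C.1 Proof of Proposition 6

The procedure works with any order, so only the lower bound needs proof. Fix the orders. We first find $p+1$ disjoint sets, each of size $\lfloor n/(p+1)^p\rfloor$, that occupy disjoint time intervals in every pass. This is a standard selection of the kind used by Alon and Maass (1988).

Start with $p+1$ consecutive blocks of size $\lfloor n/(p+1)\rfloor$ in the first pass. Suppose that the current sets have size $b$, and put $b'=\lfloor b/(p+1)\rfloor$. Scan the next pass until some unassigned set has appeared $b'$ times since the last cut. Keep those $b'$ elements, mark that set as assigned, and cut. Each unassigned set loses at most $b'$ elements per cut, so every set is eventually assigned. Repeat this for all remaining passes.

Condition on the examples outside the final sets, and treat them as part of the algorithm. For $k=p,\dots,1$, let $B_k$ be the earliest set in pass $k$ among those not yet named. Let $B_0$ be the set left over. Then $B_k$ is not read between $\tau_k$ and $\tau_{k+1}$, and $B_0$ is not read before $\tau_1$.

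The proof of Proposition 2 now applies with $x_*$ large in terms of $\alpha$ and $p$. In its last step, replace $n/8$ by $|B_0|/4$ and $n/400$ by $|B_0|/200$. ∎

### C.2 Proof of Proposition 7

Assume that the output $w$ is a unit vector, and put $\delta=2^{-\alpha-1}$. Given the features and the seed, $w$ lies in a set of at most $2^n$ points that does not depend on $w^*$. A spherical cap of chordal radius $\delta$ has measure at most $\delta^{d-1}$. Hence
$$\mathbb P(\|w-w^*\|<\delta)\le2^n\delta^{d-1}=o(1).$$
It remains to bound the probability of success with $\|w-w^*\|\ge\delta$.

Condition on $w^*$, the seed and the labels, and also on all examples after the first $d$ if $n>d$. Given $w^*$, the labels are independent of the $z_i$. We can write
$$z_i=\tilde z_i+(|\gamma_i|-\gamma_i)w^*,\qquad \gamma_i=\langle\tilde z_i,w^*\rangle,$$
with independent standard Gaussian $\tilde z_i$. The algorithm is then a streaming algorithm on the $\tilde z_i$. If $\langle w,z_i\rangle>0$ and $|\gamma_i|\le3$, then $\langle w,\tilde z_i\rangle>-6$.

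Lemma 4 remains true for the rows $\tilde z_i$ when a mistake means a row with $|\gamma_i|\le3$ and $\langle w,\tilde z_i\rangle\le-6$. Its proof needs three changes.

1. Add to $\mathcal E$ the condition that at most $b/16$ rows have $|\gamma_i|>3$. This fails with probability $e^{-cb}$.
2. Call $v$ plausible if at most $10fd$ of the other rows have $\langle v,\tilde z_i\rangle<-7$.
3. In Step 3, also discard the rows with $|\gamma_i|>3$. At least $b/2$ rows remain, and $7+2K\le3K$.

Thus, as in Proposition 2, a successful output is covered by $\mathcal L_1$, except with probability $4/x_*$.

Suppose that $\|w-w^*\|\ge\delta$ and $\|w-m\|\le x_*^{-1/2}\le\delta/4$. Then $\|m\|\ge1/2$, and the angle between $m$ and $w^*$ is at least $\delta/2$. For any fixed $m$ with these two properties,
$$\mathbb P\big(\langle m,z\rangle<-\delta/20\big)\ge\frac\delta{2\pi}-\mathbb P\big(|\langle m,X\rangle|\le\delta/20\big)\ge\frac\delta{13}.$$
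For large $x_*$, Hoeffding's inequality and the union bound show that, with probability $1-o(1)$, every such point of $\mathcal L_1$ has margin below $-\delta/20$ on at least $\delta|B_0|/26$ examples of $B_0$.

Changing the signs of rows preserves the spectral norm, so (F1) applies to the matrix of $B_0$. Hence $w$ makes at least
$$\frac{\delta|B_0|}{26}-\frac{3600\,d}{\delta^2x_*}>\frac d{x_*}\ge\rho d$$
mistakes. This proves Proposition 2 in the realizable model, and the lower bound of Theorem 3 follows from (1) as before. ∎

## References

N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *Journal of Computer and System Sciences*, 37, 1988.

M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. *STOC*, 2024.

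K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

D. Gamarnik, E. Kızıldağ, W. Perkins, and C. Xu. Geometric barriers for stable and online algorithms for discrepancy minimization. *COLT*, 2023.

S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

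J. H. Kim and J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *Journal of Computer and System Sciences*, 56, 1998.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

R. Liu, B. He, N. Tahir, and G. Katz. On the feasibility of single-pass full-capacity learning in linear threshold neurons with binary input vectors. *ICML*, 2024.

X. Lyu, A. Tal, H. Wu, and J. Yang. Tight time-space lower bounds for constant-pass learning. *FOCS*, 2023.

R. McEliece, E. Posner, E. Rodemich, and S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33, 1987.

P. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57, 1998.

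G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS*, 2013.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

W. J. Su and Y. Zhu. HiGrad: Uncertainty quantification for online learning and stochastic approximation. *Journal of Machine Learning Research*, 24, 2023.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
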